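# A SHORT CONVERGENCE PROOF FOR MUU'S ALGORITHM FOR LINEAR PROGRAMS WITH A REVERSE CONVEX CONSTRAINT

Claude

*Autonomous unpublished manuscript*

In 1985 Muu gave a conical branch and bound algorithm for minimizing a linear function over a nondegenerate polytope under an extra constraint $g(x)\ge 0$, where $g$ is finite and convex. He showed that it either terminates or generates a sequence with an optimal cluster point.

We give a short, self-contained proof under the same assumptions, which also shows that every cluster point is optimal. Once the cuts are expressed through a gauge function, convergence reduces to the fact that two quotients have the same limit.

## 1. INTRODUCTION

We are concerned with the problem

$$
(\mathrm R)\qquad \operatorname{Min} f(x)\quad\text{s.t.}\quad Ax\le b,\quad g(x)\ge 0 .
$$

Here $f:R^n\to R$ is linear, $g:R^n\to R$ is convex, and $S=\{x:Ax\le b\}$ is a nonempty bounded polyhedron, assumed nondegenerate as in [7]. Let $F$ be the feasible set and $f^*$ the optimal value, a minimum over the empty set being $\infty$. The set $F$ may be empty or disconnected, and $\{g\le 0\}$ may be unbounded.

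Hillestad and Jacobsen [3] solved (R) by searching the edges of $S$. Muu [7] instead combined Tuy's cuts [10] with the cone bisection of Thoai and Tuy [9]. His convergence proof extracts an infinite nested sequence of cones and quotes [9] to show that it shrinks to a ray. Two arguments by contradiction, using auxiliary balls, then show that the ray meets the surface $g=0$ and that it does so within $S$. The convergence of the iterates to that point is left to the reader. The later general theory (Horst [4], Horst and Tuy [5]) also works with infinite nested sequences, along which one verifies that bounding and deletion become exact in the limit.

The proof below rests on one observation. Let $p$ be the gauge of $\{g\le0\}$ and let $\ell=1$ be the cutting plane of a cone. The iterates have the form $v/p(v)$, while every cone that escapes deletion contains a point of $S$ of the form $u/\ell(u)$. As the cones become thin, these two quotients have the same limit. This gives the existence of the limit point, its feasibility and the convergence of the iterates in a single step. No infinite nested sequence or auxiliary ball is needed.

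The ingredients are classical. Writing a cut by means of a gauge is standard for Balas's intersection cuts [1], [2]. The diameter estimate in Lemma 2.2 is Kearfott's [6], and Lemma 2.3 is the usual invariant of branch and bound. Our contribution is the short route from these facts to the theorem. All three lemmas are proved here, and only elementary convexity is taken for granted.

## 2. DESCRIPTION OF THE METHOD

We recall the algorithm of [7].

*Initialization.* Find a vertex $s^0$ minimizing $f$ over $S$. If $g(s^0)\ge0$, then $s^0$ solves (R) and we stop. Otherwise move the origin to $s^0$ and subtract a constant from $f$, so that

$$
s^0=0,\qquad f(0)=0,\qquad g(0)<0 .
$$

By nondegeneracy the adjacent vertices $s^1,\dots,s^n$ are linearly independent. They generate a cone $C_0\supset S$ on which $f\ge0$, and their convex hull $T$ does not contain $0$. Every cone $C$ considered below is generated by linearly independent points $v^1,\dots,v^n\in T$, whose convex hull is called the *base* of $C$.

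Put $\mathcal C_0=\{C_0\}$. At each step, $x^k$ denotes the best feasible point found so far and $\gamma_k=f(x^k)$, with $\gamma_k=\infty$ if none has been found. Thus $\gamma_0\ge\gamma_1\ge\cdots$.

*Step $k$ $(k=0,1,\dots)$.* Apply the deletion rules to $\mathcal C_k$, and let $\mathcal R_k$ consist of the surviving cones. Stop if $\mathcal R_k=\emptyset$. Otherwise choose $C_k\in\mathcal R_k$ with least lower bound $\mu(C_k)$ and bisect it. Compute the bounds of the two halves, update the best feasible point, and obtain $\mathcal C_{k+1}$ from $\mathcal R_k$ by replacing $C_k$ with its halves.

It remains to specify the bounds, the bisection and the deletion rules.

*The lower bounds*

The set $\{g\le 0\}$ is a convex neighbourhood of $0$. Its gauge

$$
p(x)=\inf\{t>0: g(x/t)\le0\}
$$

is therefore finite, nonnegative, positively homogeneous, subadditive and continuous (see [8]). The convex function $t\mapsto g(tx)$ is negative at $0$, so it is negative for $0\le t<1/p(x)$ and nonnegative for $t\ge 1/p(x)$, where $1/0=\infty$. Hence

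$$
F=\{x\in S: p(x)\ge1\}. \tag{2.1}
$$

For a cone $C$ with generators $v^1,\dots,v^n$ put

$$
J_C=\{j:p(v^j)>0\},\qquad y^j=\frac{v^j}{p(v^j)}\quad(j\in J_C),\qquad m(C)=\min_{j\in J_C}f(y^j). \tag{2.2}
$$

The $y^j$ are the points where the edges of $C$ meet the surface $g=0$. Let $\ell_C$ be the linear function with $\ell_C(v^j)=p(v^j)$ for all $j$. For $J_C\neq\emptyset$, the hyperplane $\ell_C=1$ is Tuy's cut: it passes through the $y^j$ and is parallel to the other edges.

Muu offers two bounds. The first uses any lower bound $\alpha_C\ge0$ for $f$ on $C\cap F$ that is already known:

$$
\mu(C)=\begin{cases}\infty&\text{if }J_C=\emptyset,\\ \max\{\alpha_C,m(C)\}&\text{if }J_C\ne\emptyset\text{ and }f(v^j)\ne0\text{ for all }j\in J_C,\\ \alpha_C&\text{otherwise.}\end{cases} \tag{2.3}
$$

(Nothing below changes if the condition $f(v^j)\neq0$ is imposed for $j\notin J_C$ instead.) The second is

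$$
\mu(C)=\min\{f(x):x\in C\cap S,\ \ell_C(x)\ge1\}. \tag{2.4}
$$

**Lemma 2.1.** With either bound, $\ell_C\ge1$ and $f\ge\mu(C)$ on $C\cap F$. If $J_C=\{1,\dots,n\}$, then $\mu(C)\ge m(C)$.

**Proof.** For $x=\sum\lambda_jv^j\in C\cap F$ we have

$$
1\le p(x)\le\sum\lambda_jp(v^j)=\ell_C(x).
$$

If $J_C=\emptyset$, then $\ell_C=0$, so $C\cap F=\emptyset$ and we are done. Otherwise $m(C)\ge0$, and the linear inequality $f\ge m(C)\,\ell_C$ holds at each generator, hence on $C$. So $f\ge m(C)$ at all points of $C$ where $\ell_C\ge1$.

This proves that both bounds are valid and that (2.4) is at least $m(C)$. Finally, if $J_C=\{1,\dots,n\}$, the last line of (2.3) applies only when some $f(v^j)=0$, and then $m(C)=0\le\alpha_C$. □

*The bisection process*

To bisect $C$, take the midpoint $w$ of a longest side $[v,v']$ of its base. One half is obtained by replacing the generator $v$ with $w$, the other by replacing $v'$ with $w$. The halves cover $C$, and their bases lie in that of $C$. Let $\delta(C)$ be the Euclidean diameter of the base.

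**Lemma 2.2.** If the algorithm does not stop, then $\delta(C_k)\to0$.

**Proof.** We may assume $n\ge2$. Put $\theta=\sqrt3/2$. Every point $x$ of the base being bisected satisfies

$$
|x-w|^2=\tfrac12|x-v|^2+\tfrac12|x-v'|^2-\tfrac14|v-v'|^2\le\theta^2\delta(C)^2 .
$$

Follow successive bisections from a base of diameter $d$. By this inequality, a side with a newly created endpoint has length at most $\theta d$. A longer side must therefore join two of the $n$ original vertices, and while such a side exists, each bisection discards an original vertex. So $n-1$ bisections reduce the diameter to at most $\theta d$.

Consequently, a cone obtained from $C_0$ by $q$ bisections has $\delta(C)\le\theta^{\lfloor q/(n-1)\rfloor}\delta(C_0)$. For each $q$ the algorithm creates at most $2^q$ such cones, and it selects no cone twice. The lemma follows. □

*Deletion rules*

Step $k$ deletes a cone $C$ if

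- (i) $\mu(C)\ge\gamma_k$, or
- (ii) $\ell_C<1$ on $C\cap S$.

**Lemma 2.3.** If $\mathcal R_k=\emptyset$, then $\gamma_k=f^*$. Otherwise $\mu(C_k)\le f^*$.

**Proof.** Always $\gamma_k\ge f^*$. If equality holds, the claim follows from rule (i). If $\gamma_k>f^*$, let $x^*$ be an optimal point of the compact set $F$. By Lemma 2.1, neither rule can have deleted a cone containing $x^*$ in steps $0,\dots,k$. So $x^*$ lies in some $C\in\mathcal R_k$, and $\mu(C_k)\le\mu(C)\le f^*$. □

## 3. CONVERGENCE OF THE ALGORITHM

Write $v^{kj}$, $y^{kj}$ and $\ell_k$ for the data of the selected cone $C_k$. By rule (ii), $J_{C_k}\ne\emptyset$. As in [7], let $z^k$ be one of the points $y^{kj}$ with least value of $f$, so that $f(z^k)=m(C_k)$.

**Theorem 1.** Let $f$ be linear, $g$ finite and convex, and $S$ a nonempty nondegenerate polytope. Suppose that the algorithm, run with the bound (2.3) or (2.4), does not already solve (R) at the initialization.

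(a) If it stops at step $k$, then $x^k$ solves (R) when $\gamma_k<\infty$, and $F=\emptyset$ when $\gamma_k=\infty$.

(b) If it never stops, then the sequence $z^k$ has a cluster point, and each of its cluster points solves (R).

**Proof.** Part (a) is the first assertion of Lemma 2.3.

For (b), note that $C_k$ has escaped rule (ii). The convex set $C_k\cap S$ thus contains a point with $\ell_k\ge1$. It also contains $0$, and hence a point with $\ell_k=1$. That point is a positive multiple of some $u^k$ in the base of $C_k$, so

$$
\ell_k(u^k)>0,\qquad \frac{u^k}{\ell_k(u^k)}\in S. \tag{3.1}
$$

Since $T$ is compact, any subsequence of steps has a further subsequence along which $u^k\to u\in T$. We take all limits along the latter.

By Lemma 2.2, $v^{kj}\to u$ for each $j$, and so $p(v^{kj})\to p(u)$. The number $\ell_k(u^k)$ is a convex combination of the $p(v^{kj})$, so it too tends to $p(u)$. As $u\ne0$ and $S$ is bounded, (3.1) forces $p(u)>0$. Therefore $J_{C_k}=\{1,\dots,n\}$ for large $k$, and with $\bar x=u/p(u)$ we have

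$$
\frac{u^k}{\ell_k(u^k)}\to\bar x,\qquad\qquad y^{kj}=\frac{v^{kj}}{p(v^{kj})}\to\bar x\quad(j=1,\dots,n).
$$

The first limit gives $\bar x\in S$. Since $p(\bar x)=1$, it follows from (2.1) that $\bar x\in F$. The second limit gives $z^k\to\bar x$. By Lemmas 2.1 and 2.3,

$$
f(z^k)=m(C_k)\le\mu(C_k)\le f^*
$$

for large $k$ in the subsequence, so $\bar x$ is optimal.

Thus every subsequence of $z^k$ has a further subsequence converging to a solution of (R), which proves (b). □

Case (b) does occur. Consider

$$
\operatorname{Min} x_1\quad\text{s.t.}\quad x_1,x_2\ge0,\quad x_1+x_2\le1,\quad 4x_1+x_2-2\ge0,
$$

whose only solution is $x^*=(1/3,2/3)$. Start from $s^0=0$ and use (2.3) with $\alpha_C=0$. Each base is a segment $\{(t,1-t):r\le t\le r'\}$ with $r,r'$ dyadic, and $\mu(C)=m(C)=2r/(1+3r)$. A cone containing $x^*$ has $r<1/3$, hence $\mu(C)<1/3=f^*$, and is never deleted. So the algorithm does not stop. Here $z^k\to x^*$, although $f(z^k)<f^*$ for every $k$ and so no $z^k$ is feasible.

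**Remark.** The longest-side rule enters only through Lemma 2.2. Theorem 1 therefore holds for any other subdivision of the bases into finitely many simplices of the same dimension, provided that $\delta(C_k)\to0$ in every infinite run.
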